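# Minimax classification with sparse and smooth coefficients on ordered features

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Classifiers for ordered features often assume that the coefficient vector is sparse and has small second differences. We determine the accuracy that these two assumptions make possible. For Gaussian autoregressive features, we find the minimax excess misclassification risk up to constants, uniformly in the sample size, dimension, sparsity, roughness and correlation length. There are four regimes, with exponents 1, 4/5, 5/6 and 6/7 in the sample size. In the two middle regimes and between them, we also find the exact asymptotic risk, which is governed by an eigenvalue problem for a clamped beam. A polynomial-time classifier attains all four rates without knowing the sparsity, roughness or correlation. Given the link function, it attains the exact risk as well. The number of active features may exceed the sample size, and the covariance may be nearly singular.

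**KEYWORDS** Ordered features; structured sparsity; minimax risk; exact constant; adaptive classification

## 1. Introduction

In mass spectra, genomic scans and sampled curves, the features have a natural order. Neighbouring features are highly correlated, few regions carry information about the label, and the coefficients change gradually within those regions. For data $(\mathbf x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i\le n$, Fang, Wang, Zhang and Zhang [6] proposed a support vector machine (SVM) with the penalty

$$\sum_{j=1}^p p_{\lambda_1}(|\beta_j|)+\lambda_2\|D\beta\|^2,\qquad (D\beta)_j=\beta_{j+1}-2\beta_j+\beta_{j-1},\quad 1<j<p, \tag{1}$$

where $p_{\lambda_1}$ is a folded concave penalty. Related regression methods include the fused lasso [18], the smooth-lasso [10], the spline-lasso [8] and a recent grouped method [19]. Locally sparse functional regression [11,14] rests on the same two assumptions.

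The existing theory does not say how much this structure is worth. With $q$ active features, [6] proves a local oracle property for $q=o(n^{1/2})$. Its oracle rate $\sqrt{q/n}$ is the one available without smoothness. Yet its simulations show large gains with $n=100$ and more than 100 active features. The bounds in [10,19] depend on restricted eigenvalue or compatibility constants.

Minimax results are available for each assumption separately. Rates are known for sparse classification [1] and smooth functional regression [4]. Exact constants are known for ellipsoids [15], sparse means [5] and sparse regression with isotropic Gaussian design [9,17]. We are not aware of an earlier exact constant for the joint structure, or of matching bounds that follow it as the correlation tends to one.

This article gives both, for the Gaussian autoregressive design used in [6]. First, we determine the minimax rate, including logarithms, from independent features to a densely sampled Ornstein–Uhlenbeck process. Second, we obtain the exact asymptotic risk when the informative regions are wide and rare. The lower bounds hold for all classifiers, linear or not. Third, we construct an adaptive polynomial-time classifier that matches these bounds.

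Section 2 presents the model, the classifier and the two theorems. Section 3 works through three examples, and Section 4 discusses the scope of the results. Conditions and proofs are in the Appendices.

## 2. Minimax classification with ordered features

### 2.1. Methodology

The observations are independent copies of $(\mathbf x,y)$, where

$$\mathbf x\sim N(0,\Sigma),\qquad \Sigma_{jk}=\rho^{|j-k|},\quad 0\le\rho<1,\qquad \Pr(y=1\mid\mathbf x)=F(\mathbf x^\top\beta).$$

We call $\ell=(1+\rho)/(1-\rho)$ the correlation length and write $\|b\|_\Sigma^2=b^\top\Sigma b$. The parameter class corresponding to (1) is

$$\mathcal B=\{\beta\in\mathbb R^p:\ \|\beta\|_0\le q,\ \|D\beta\|\le L,\ \|\beta\|_\Sigma=1\}.$$

The last constraint places the signal strength in $F$, so the Bayes error is constant over $\mathcal B$. The excess risk of a classifier $f$ and the minimax risk are

$$\mathcal E(f)=\Pr\{f(\mathbf x)\ne y\}-\Pr\{\operatorname{sgn}(\mathbf x^\top\beta)\ne y\},\qquad \mathcal R=\inf_{\tilde f}\sup_{\beta\in\mathcal B}\mathbb E\,\mathcal E(\tilde f).$$

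The infimum is over all procedures, including those that know $q,L,\rho$ and $F$.

Our method works with the innovations. Put $c_\rho=(1-\rho^2)^{1/2}$ and

$$\xi_1=x_1,\qquad \xi_j=(x_j-\rho x_{j-1})/c_\rho\quad(j\ge2). \tag{2}$$

Then $\xi\sim N(0,I)$ and $\mathbf x^\top\beta=\xi^\top A_\rho\beta$, where $(A_\rho\beta)_j=c_\rho\sum_{k\ge j}\rho^{k-j}\beta_k$, with the factor $c_\rho$ omitted for $j=1$. If $\beta$ is affine on an interval $I=(a,b]\subset\{2,\dots,p\}$, then the restriction of $A_\rho\beta$ to $I$ lies in

$$V_I=\operatorname{span}\{1,\ j,\ \rho^{b-j}\}.$$

A knot set $T\subset\{2,\dots,p-1\}$ divides $\{2,\dots,p\}$ into segments by cutting after each knot. Let $S_T$ consist of the vectors that lie in $V_I$ on every segment $I$, with arbitrary first coordinate. Its dimension is $d_T\le3|T|+4$, and $P_T$ denotes the projection onto it.

Let $\bar p$ be the smallest power of two with $\bar p\ge p$, and draw $U$ uniformly from $\{0,\dots,\bar p-1\}$. The *dyadic intervals* are obtained from $(-U,2\bar p-U]$ by repeated halving. Let $N(T)$ count the dyadic intervals $(a,b]$ with $a<j<b$ for some $j\in T$. For a fixed small $\varepsilon>0$, set

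$$\pi_T=\Big[\{(1-\varepsilon)/2\}^{N(T)}\varepsilon^{5|T|}\Big]^{1/(1-\varepsilon)}.$$

Given $Y\in\mathbb R^p$ and a noise level $s>0$, draw $t$ uniformly from $[\varepsilon,1]$ and then $Y'\sim N\{Y,s^2(t^{-1}-1)I\}$. Define the smoother

$$\mathcal S(Y,s)=\sum_T\hat\pi_TP_TY',\qquad \hat\pi_T\propto\pi_T\,t^{-d_T/2}\exp\{t\|P_TY'\|^2/(2s^2)\},\qquad \sum_T\hat\pi_T=1. \tag{3}$$

**Remark 2.1:** Mixtures of projections were studied in [13]. Averaging over $t$ is a continuous form of the progressive mixture [20], and its analysis uses the relation between Kullback–Leibler and quadratic risk found in [7]. Markov structure was used to precondition sparse regression in [12].

### 2.2. Algorithm

Let $\psi$ be minus the derivative of a margin loss, such as the Huberized hinge loss used in [6]. Split the sample into four parts of size $n_0=\lfloor\varepsilon n/4\rfloor$ and a fifth of size $n_1=n-4n_0$. If $n_0=0$, return any classifier. Each call of (3) uses fresh randomization.

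1. From the first part, compute $\hat\ell=\max\{1,\sum_i(x_{i1}+x_{i2})^2/\sum_i(x_{i1}-x_{i2})^2\}$ and $\hat\rho=(\hat\ell-1)/(\hat\ell+1)$. Let $\mathbf z$ be the transform (2) of $\mathbf x$ with $\hat\rho$ in place of $\rho$. Use $\hat\rho$ in the spaces $S_T$.

2. On each of the next three parts, compute $\mathcal S(n_0^{-1}\sum_iy_i\mathbf z_i,\sqrt{2/n_0})$ and scale it to unit length. Let $u$ be a member of the closest pair among these three vectors.

3. On the fifth part, put $m_i=y_iu^\top\mathbf z_i$ and $\hat a=\max[\varepsilon,\ n_1^{-1}\sum_i\{m_i\psi(m_i)-\psi'(m_i)\}]$. Compute
$$Y=u+\frac1{n_1\hat a}\sum_iy_i\psi(m_i)(I-uu^\top)\mathbf z_i,\qquad s^2=\frac{(1+\varepsilon)\{1+\sum_i\psi(m_i)^2\}}{(n_1\hat a)^2}.$$

4. Let $\hat\theta$ be the projection of $\mathcal S(Y,s)$ onto the ball with centre $u$ and radius $\varepsilon$. Return $\hat f(\mathbf x)=\operatorname{sgn}(\hat\theta^\top\mathbf z)$.

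**Remark 2.2:** The count $N(T)$ is a sum over knots. Each knot contributes the number of dyadic intervals whose interior contains it but not the preceding knot. The weights in (3) therefore factor over segments. Forward and backward recursions, as for product partition models [2], give the total weight of each of the $O(p^2)$ segments. The algorithm needs $O(np+p^3)$ operations.

**Remark 2.3:** Step 2 combines the linear statistic of [16] with the usual median device. Step 3 is a one-step scoring correction.

### 2.3. Asymptotic properties

Let $K_0=(nL^2q^5)^{1/6}$ and $\Lambda_0=\log\{e+p/(\ell K_0)\}$. Define

$$R_1=\frac qn\log\Big(e+\frac pq\min\Big\{1,\frac{nL^2}{q\ell}\Big\}\Big),\qquad R_2=(\ell L^2)^{1/5}\Big\{\frac{q\log(ep/q)}n\Big\}^{4/5},$$

$$R_3=L^{1/3}\Big(\frac{q\Lambda_0}n\Big)^{5/6},\qquad R_4=\Big(\frac{L^2q^5p}{\ell}\Big)^{1/7}n^{-6/7}.$$

**Theorem 2.1:** *Under Conditions A.1–A.3, for every $n$,*

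$$c\min\{1,R_1,R_2,R_3,R_4\}\le\mathcal R\le\sup_{\beta\in\mathcal B}\mathbb E\,\mathcal E(\hat f)\le C\min\{1,R_1,R_2,R_3,R_4\}.$$

*Here $c>0$ depends only on $F$, and $C$ depends only on $F,\psi$ and $\varepsilon$.*

The hardest coefficient vectors consist of many small bumps. The term $R_1$ applies when these have width one. For wider bumps, $R_2$ applies when $\ell$ is below their width, $R_3$ when $\ell$ lies between their width and their spacing, and $R_4$ when $\ell$ exceeds their spacing.

To state the exact risk, let $\phi$ be the standard normal density and put

$$\kappa=F'(0)\phi(0),\quad J=2\int\frac{F'^2}F\phi,\quad a_\psi=2\int F'\psi\phi,\quad v_\psi=2\int F\psi^2\phi,\quad J_\psi=\frac{a_\psi^2}{v_\psi}.$$

By the Cauchy–Schwarz inequality $J_\psi\le J$, with equality for the loss $-\log F$. For $h>0$, define

$$\Gamma(h)=\sup_{f\in H_0^2(0,h)}\frac{\iint e^{-2|s-t|/\ell}f(s)f(t)\,ds\,dt}{\int f''^2},\qquad \Lambda(h)=\log\Big(e+\frac pq\min\Big\{1,\frac h\ell\Big\}\Big).$$

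Functions in $H_0^2$ are clamped: both $f$ and $f'$ vanish at the endpoints. Let $h=h(J)$ solve

$$L^2\Gamma(h)=\frac{2q\Lambda(h)}{nJh},\qquad\text{and set}\qquad \mathcal R_0(J)=\frac{2\kappa q\Lambda(h)}{nJh}. \tag{4}$$

There is exactly one solution, because $\Gamma$ increases from 0 to $\infty$ while $\Lambda(h)/h$ decreases. Define $h(J_\psi)$ and $\mathcal R_0(J_\psi)$ in the same way.

**Theorem 2.2:** *Under Conditions A.1, A.2 and A.4, as $n\to\infty$,*

$$\mathcal R\sim\mathcal R_0(J),\qquad \sup_{\beta\in\mathcal B}\mathbb E\,\mathcal E(\hat f)\le\{1+c_0\varepsilon+o(1)\}\,\mathcal R_0(J_\psi),$$

*where $c_0$ is an absolute constant and $\mathcal R_0(J_\psi)\le(J/J_\psi)\mathcal R_0(J)$. Let $\omega_0=4.7300\ldots$ be the first positive root of $\cos\omega\cosh\omega=1$. Then*

$$\mathcal R\sim\kappa\Big(\frac{\ell L^2}{\omega_0^4}\Big)^{1/5}\Big\{\frac{2q\log(p/q)}{nJ}\Big\}^{4/5}\qquad\text{if }h/\ell\to\infty, \tag{5}$$

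$$\mathcal R\sim\kappa\Big(\frac{L^2}{720}\Big)^{1/6}\Big(\frac{2q\Lambda_0}{nJ}\Big)^{5/6}\qquad\text{if }h/\ell\to0. \tag{6}$$

With the loss $-\log F$ and $\varepsilon\to0$ slowly enough, the classifier is therefore asymptotically exactly minimax. Equation (4) describes the least favourable case: there are $q/h$ bumps of width $h$, each with squared $\Sigma$-norm at the detection threshold $2\Lambda(h)/(nJ)$.

## 3. Examples

**Example 3.1:** The simulations of [6] use $\rho=1/2$, so $\ell=3$. A smooth profile stretched over $q$ coordinates and normalized to unit variance has roughness of order $q^{-2}$. Taking $L=Bq^{-2}$ with $B$ large enough gives

$$\mathcal R\le CB^{2/5}\{\log(ep/q)/n\}^{4/5}.$$

For fixed $B$, this tends to zero whenever $\log(p/q)=o(n)$, however large $q$ is. Without smoothness ($L\to\infty$), Theorem 2.1 shows that consistency requires $q\log(ep/q)=o(n)$.

**Example 3.2:** Let $p=n^3$, $q=\ell=n$ and $L^2=n^{-3}$. Adjacent features have correlation about $1-2/n$. Condition A.4 holds with $h\asymp n^{1/2}(\log n)^{1/6}$, and (6) gives

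$$\mathcal R\sim720^{-1/6}\kappa\,n^{-1/2}(3\log n/J)^{5/6}.$$

**Example 3.3:** Let $\ell=p$, $q=\delta p$ and $L^2=B^2p^{-5}$. This discretizes an Ornstein–Uhlenbeck predictor on $[0,1]$. The slope function has second derivative of norm at most $B$ and vanishes outside an unknown set of measure $\delta$. If $B^2\delta^5$ exceeds the constant in Condition A.3 and $p$ is large, then

$$\mathcal R\asymp\min\{1,\ (B^2\delta^5)^{1/7}n^{-6/7}\}.$$

At $\delta=1$ the exponent agrees with the prediction rate in [4]. Null regions of the kind sought in [11,14] reduce the minimax risk by a factor of order $\delta^{5/7}$.

## 4. Discussion

Sparsity and smoothness together permit accurate classification with more active features than observations. The size of the gain depends on how the correlation length compares with the width and spacing of the informative regions.

The results concern Gaussian autoregressive features and a model without intercept. The exact constant is not determined when $h$ or $\Lambda(h)$ stays bounded. The Huberized hinge loss attains every rate, but our exactly minimax version uses the link $F$. The classifier is designed for prediction and does not select variables. We make no optimality claim for the estimator based on (1), and we have not studied numerical performance.

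## Appendices

### Appendix 1. Regularity conditions

**Condition A.1:** $F$ is a fixed, twice continuously differentiable distribution function with $F(-t)=1-F(t)$ and $0<F'\le F'(0)$. The function $(\log F)''$ is bounded.

**Condition A.2:** $\psi$ is fixed, Lipschitz, non-negative and not identically zero. The constant $\varepsilon$ satisfies $0<\varepsilon\le\min(1/4,a_\psi)$.

**Condition A.3:** $100\le q\le p$, $\ell\le p$ and $L^2q^4\min(q,\ell)\ge C_1$, for a sufficiently large absolute constant $C_1\ge1$.

**Condition A.4:** The parameters $q\le p$, $L$ and $\rho$ may depend on $n$. With $h=h(J)$, we have $h\to\infty$, $\Lambda(h)\to\infty$, $L^2\Gamma(h)\to0$ and $L^2\Gamma(q)\to\infty$.

**Remark A.1:** Condition A.1 covers logistic and probit links of any scale. Condition A.2 covers the Huberized hinge loss, the squared hinge loss and $-\log F$. By Lemmas A.4 and A.5, the last requirement of Condition A.3 is necessary, up to the constant, for $\mathcal B$ to contain a vector supported away from the two ends. The four limits in Condition A.4 say that the bumps are wide, that they are rare, that consistency is possible, and that the normalization uses a negligible share of the roughness.

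### Appendix 2. Some lemmas

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. The absolute constant $c_0$ may change between lines. For a finitely supported sequence $b$ on $\mathbb Z$, we write $\Delta^2b$ for its second difference and define $\|b\|_\Sigma$ with the kernel $\rho^{|j-k|}$. We use the elementary bounds

$$\|b\|_\Sigma^2\le\min(\ell\|b\|^2,\|b\|_1^2),\qquad 1/\ell\le c_\rho^2\le4/\ell,\qquad \rho\le e^{-2/\ell}.$$

Put $\operatorname{pen}(T)=(2\log2)N(T)+10(|T|+1)\log(1/\varepsilon)$.

**Lemma A.1:** *Let $Y\sim N(\mu,V)$ with $V\preceq s^2I$. For every fixed $U$ and every $T$,*

$$\mathbb E\|\mathcal S(Y,s)-\mu\|^2\le(1+c_0\varepsilon)\{\operatorname{dist}^2(\mu,S_T)+s^2\operatorname{pen}(T)\}.$$

**Proof:** Consider a dyadic interval of length $2^j$. Let $Z_j$ be the sum of $\{(1-\varepsilon)/2\}^{N}\varepsilon^{2|T|}$ over non-empty sets $T$ of its interior integers, where $N$ counts only that interval and its dyadic subintervals. Then $Z_0=0$ and

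$$Z_j=\tfrac{1-\varepsilon}2\{(1+\varepsilon^2)(1+Z_{j-1})^2-1\}.$$

Induction gives $Z_j\le\varepsilon$. Hence

$$\sum_T\pi_T^{1-\varepsilon}\varepsilon^{-d_T-1/2}\le(1+\varepsilon)\varepsilon^{-9/2}\le\varepsilon^{-5}. \tag{A.1}$$

By scaling, take $s=1$. Define

$$\Phi(t,x)=\log\sum_T\pi_Tt^{-d_T/2}e^{\|P_Tx\|^2/(2t)}.$$

Each summand is a constant multiple of $\int_{S_T}e^{v^\top x-t\|v\|^2/2}dv$. Thus $\Phi$ is convex in $x$, and $2\partial_t\Phi=-\|\nabla\Phi\|^2-\operatorname{tr}\nabla^2\Phi$.

Given $t$, the output of (3) is $\nabla\Phi(t,X_t)$, where $X_t=tY'\sim N(t\mu,C_t)$ and $C_t=t^2V+t(1-t)I$. The derivative $\dot C_t=I-2t(I-V)$ satisfies $\dot C_t\preceq I$. The derivatives of $\Phi$ grow polynomially, so we may differentiate the Gaussian expectation:

$$2\frac d{dt}\mathbb E\Phi(t,X_t)=\mathbb E\big[2\mu^\top\nabla\Phi-\|\nabla\Phi\|^2+\operatorname{tr}\{(\dot C_t-I)\nabla^2\Phi\}\big]\le\|\mu\|^2-\mathbb E\|\nabla\Phi-\mu\|^2. \tag{A.2}$$

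At $t=1$, keeping one summand gives $2\mathbb E\Phi(1,X_1)\ge\|P_T\mu\|^2+2\log\pi_T$.

At $t=\varepsilon$, write $X_\varepsilon=\varepsilon\mu+\sqrt\varepsilon\,g$, where $g$ is centred Gaussian with covariance at most $I$. Let $P_T'$ project onto $S_T+\mathbb R\mu$. Then

$$\|P_TX_\varepsilon\|^2/\varepsilon\le\varepsilon\|\mu\|^2+2\sqrt\varepsilon\,\mu^\top g+\|P_T'g\|^2,\qquad \mathbb Ee^{(1-\varepsilon)\|P_T'g\|^2/2}\le\varepsilon^{-(d_T+1)/2}.$$

The inequality $(\sum b_T)^{1-\varepsilon}\le\sum b_T^{1-\varepsilon}$, Jensen's inequality and (A.1) now give

$$2\mathbb E\Phi(\varepsilon,X_\varepsilon)\le\varepsilon\|\mu\|^2+10\log(1/\varepsilon)/(1-\varepsilon).$$

Integrate (A.2) over $[\varepsilon,1]$ and divide by $1-\varepsilon$. ∎

Put $\sigma^2=1/(nJ_\psi)$ and

$$Q_\rho=\sup_{\|\beta\|_0\le q,\ \|D\beta\|\le L}\mathbb E_U\min_T\{\operatorname{dist}^2(A_\rho\beta,S_T)+\sigma^2\operatorname{pen}(T)\}.$$

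Let $\bar Q$ be the supremum of $Q_{\rho'}$ over those $\rho'$ whose correlation length satisfies $|\ell'/\ell-1|\le n^{-1/4}$.

**Lemma A.2:** *Under Conditions A.1 and A.2, there is $C=C(F,\psi,\varepsilon)$ such that*

$$\sup_{\beta\in\mathcal B}\mathbb E\,\mathcal E(\hat f)\le(1+c_0\varepsilon)\kappa\bar Q+C(\bar Q^{3/2}+n^{-1}).$$

**Proof:** The $O(\cdot)$ constants in this proof depend on $F,\psi,\varepsilon$. We may assume that $n$ is large and $\bar Q\le1$.

*Step 1.* The ratio defining $\hat\ell$ is $\ell$ times a ratio of independent $\chi^2_{n_0}$ variables. Hence $\eta=|\hat\ell/\ell-1|$ satisfies $\mathbb E\eta^4=O(n^{-2})$ and $\Pr(\eta>n^{-1/4})=O(n^{-1})$. Condition on the first part of the sample, with $\eta\le n^{-1/4}$. For $j\ge2$,

$$z_j=(c_\rho/c_{\hat\rho})\xi_j+(\rho-\hat\rho)x_{j-1}/c_{\hat\rho}.$$

Here $c_\rho/c_{\hat\rho}=1+O(\eta)$, $|\rho-\hat\rho|=O(\eta/\ell)$ and $\|\Sigma\|\le\ell$. So $V=\operatorname{Cov}(\mathbf z)$ satisfies $\|V-I\|=O(\eta)$, which is at most $\varepsilon$.

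Set $\theta=A_{\hat\rho}\beta$, so that $\theta^\top\mathbf z=\beta^\top\mathbf x$ and $\theta^\top V\theta=1$. Write $Q'=\bar Q+\eta^2$, and note that $\bar Q\ge\sigma^2$.

*Step 2.* Given all pairs $(y_i,\theta^\top\mathbf z_i)$, the vector $n_0^{-1}\sum y_i\mathbf z_i$ is Gaussian with covariance at most $2I/n_0$ and mean $V\theta\,n_0^{-1}\sum y_i\theta^\top\mathbf z_i$. This mean has expected squared distance $O(\eta^2+n^{-1})$ from $(2\int F'\phi)\theta$. By Lemma A.1, each of the three normalized estimates has mean squared error $O(Q')$.

If two of them lie within $r$ of $\theta$, then $\|u-\theta\|\le3r$. By independence, $\Pr(\|u-\theta\|>3r)=O\{\min(1,Q'^2/r^4)\}$. The bounded variable $\zeta=\|u-\theta\|+\eta+n^{-1/2}$ therefore satisfies

$$\mathbb E\zeta=O(Q'^{1/2}),\qquad \mathbb E\zeta^4=O(Q'^{3/2}). \tag{A.3}$$

*Step 3.* Condition also on $u$, and put $m=yu^\top\mathbf z$. Gaussian integration by parts gives $\mathbb E\{y\psi(m)\mathbf z\}=V(a_1\theta+a_2u)$, where

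$$a_1=\mathbb E\big[F'(\theta^\top\mathbf z)\{\psi(u^\top\mathbf z)+\psi(-u^\top\mathbf z)\}\big]=a_\psi+O(\zeta),\qquad a_2=\mathbb E\psi'(m)=O(1).$$

It follows that

$$\mathbb E\{m\psi(m)-\psi'(m)\}=a_1u^\top V\theta+a_2(u^\top Vu-1)=a_\psi+O(\zeta).$$

Since $\hat a\ge\varepsilon$ and $a_\psi\ge\varepsilon$, the $L^4$ norm of $\hat a^{-1}-a_\psi^{-1}$ is $O(\zeta)$. Also $\mathbb E\psi(m)^2=v_\psi+O(\zeta)$. Thus

$$\mathbb Es^2\le\sigma^2\{1+c_0\varepsilon+O(\zeta)\}.$$

Write $Y=u+W/\hat a$. Since $1-u^\top\theta=O(\zeta^2+\eta)$,

$$\mathbb EW=a_1(I-uu^\top)\theta+O(\eta)=a_\psi(\theta-u)+O(\zeta^2+\eta).$$

Given all triples $(y_i,\theta^\top\mathbf z_i,u^\top\mathbf z_i)$, both $s$ and $\hat a$ are fixed. The vector $Y$ is then Gaussian with covariance at most $s^2I$ and mean $\mu=u+W^\circ/\hat a$. Here $W^\circ$ is obtained from $W$ by replacing each $\mathbf z_i$ with its conditional mean, a Gaussian vector whose covariance has rank at most two and is at most $V$.

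So $W^\circ$ is an average of independent vectors with mean $\mathbb EW$ and bounded fourth moment. Hence $\mathbb E\|\mu-\theta\|^2=O(\zeta^4+\eta^2+n^{-1})$. Apply Lemma A.1 conditionally, with the knot set that attains the minimum in the definition of $Q_{\hat\rho}$. Averaging over $u$ by (A.3) gives

$$\mathbb E\|\mathcal S(Y,s)-\theta\|^2\le(1+c_0\varepsilon)\bar Q+O(Q'^{3/2}+\eta^2+n^{-1}). \tag{A.4}$$

*Step 4.* Let $\alpha$ be the angle between $\hat\theta$ and $\theta$ in the inner product defined by $V$, and put $t=\theta^\top\mathbf z$. Since $|2F(t)-1|\le2F'(0)|t|$,

$$\mathcal E(\hat f)\le2F'(0)\,\mathbb E_{\mathbf z}\big[|t|\,1\{\hat f\ne\operatorname{sgn}t\}\big]=2\kappa(1-\cos\alpha).$$

Suppose $\|u-\theta\|\le\varepsilon$. The projection then does not increase the distance to $\theta$, and $\|\hat\theta-\theta\|\le2\varepsilon$. The angle is acute, with $\sin^2\alpha\le(1+\varepsilon)\|\hat\theta-\theta\|^2$. Therefore $\mathcal E(\hat f)\le(1+c_0\varepsilon)\kappa\|\mathcal S(Y,s)-\theta\|^2$.

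The complementary event has probability $O(Q'^{3/2})$ by (A.3). Use (A.4) and average over $\eta$. ∎

The next lemma adapts the partitioning argument of [3]. Fix $\beta$ with $\|\beta\|_0\le q$ and $\|D\beta\|\le L$. For an interval $I$, intersected with $\{2,\dots,p\}$, define:

- $k(I)$, the number of non-zero entries of $\beta$ in $I$;
- $r(I)$, the sum of the squared second differences that involve only entries in $I$;
- $e(I)$, the squared distance from $(A_\rho\beta)|_I$ to $V_I$.

Given $\lambda>0$, start from the largest dyadic interval and halve an interval whenever $e(I)>\lambda$. Call the final intervals *leaves*, and let $N_w$ be the number of halved intervals of length $w$. Any knot set made of endpoints of leaves has $\max\{|T|,N(T)\}\le\sum_wN_w$.

**Lemma A.3:** *Put $K_2=(\ell L^2q^4/\lambda)^{1/5}$ and $K_3=(L^2q^5/\lambda)^{1/6}$. Then*

$$N_w\lesssim\min\Big\{\frac pw,\ q,\ K_2,\ K_2\Big(\frac{wK_2}q\Big)^4,\ K_3,\ K_3\Big(\frac w\ell\Big)^{1/6}\Big\},$$

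$$\sum_{\text{leaves}}e(I)\lesssim\lambda\min\Big\{K_2,\ K_3,\ 1+\sum_wN_w\Big\}.$$

**Proof:** Write $k=k(I)$ and $r=r(I)$. If $k=0$ or $|I|=1$, then $e(I)=0$. Otherwise there are two cases.

If $\beta$ has two adjacent zeros in $I$, every non-zero entry in $I$ lies within distance $2k$ of such a pair. In this case put $v=\beta1_I$. If there is no such pair, then $|I|\le3k$. In this case put $v=(\beta-g)1_I$, where $g$ is affine and agrees with $\beta$ at the first two points of $I$.

In both cases $\|v\|_0\le3k$. Summing second differences twice from a pair of zeros gives $\|v\|_\infty^2\le(3k)^3r$. Thus

$$\|v\|^2\lesssim k^4r,\qquad \|v\|_1^2\lesssim k^5r. \tag{A.5}$$

As $\beta-v$ is affine on $I$,

$$e(I)\le\|(A_\rho v)|_I\|^2\le\min\{\|v\|_\Sigma^2,\ c_\rho^2|I|\|v\|_1^2\}\lesssim rk^4\min(\ell,\ k,\ k|I|/\ell).$$

For disjoint intervals of length at most $w$, we have $\sum k\le q$ and $\sum r\le L^2$. Hölder's inequality and the bound $k\le w$ give

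$$\sum e^{1/5}\lesssim(\ell L^2q^4)^{1/5},\qquad \sum e^{1/6}\lesssim\{L^2q^5\min(1,w/\ell)\}^{1/6},\qquad \sum e\lesssim\ell L^2w^4.$$

Halved intervals have $e>\lambda$ and meet the support, and there are at most $4p/w$ dyadic intervals of length $w$. This proves the first claim. The $1+\sum N_w$ leaves have $e\le\lambda$, which proves the second. ∎

**Lemma A.4:** *The following statements hold.*

*(a) $\Gamma(k)/k^4$ is non-decreasing and $\Gamma(k)/k^6$ is non-increasing. Multiplying $\ell$ by $1+o(1)$ multiplies $\Gamma$ by $1+o(1)$, uniformly in $k$.*

*(b) $\Gamma(k)\asymp k^4\min(k,\ell)$. Moreover $\Gamma(k)\sim\ell k^4/\omega_0^4$ as $k/\ell\to\infty$, and $\Gamma(k)\sim k^5/720$ as $k/\ell\to0$.*

*(c) $1/\Gamma$ is convex.*

**Proof:** Give $H_0^2(0,1)$ the norm $\|f''\|_2$. Let $M_z$ be the compact operator with quadratic form $\int z(z+\omega^2)^{-1}|\hat f(\omega)|^2d\omega$, where $\hat f$ here is the unitary Fourier transform. Denote its two largest eigenvalues by $m_1(z)\ge m_2(z)$. Rescaling gives

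$$\Gamma(k)=\ell k^4m_1(4k^2/\ell^2).$$

Since $m_1(z)$ increases and $m_1(z)/z$ decreases, (a) follows.

As $z\to\infty$, $m_1(z)$ tends to $\sup\int f^2/\int f''^2=\omega_0^{-4}$, the reciprocal of the first eigenvalue of the clamped beam. As $k/\ell\to0$, $\Gamma(k)/k^5$ tends to $\sup(\int f)^2/\int f''^2$. This equals $1/720$ and is attained at $f_0(t)=t^2(1-t)^2$, whose fourth derivative is constant. These limits and continuity prove (b).

For (c), we first establish a spectral gap. We have $\int f_0'^2=12\int f_0^2$ and $\int f_0''^2=504\int f_0^2$. Jensen's inequality in the variable $\omega^2$ gives $m_1\ge z/\{504(z+12)\}$.

If $\int f=0$, Wirtinger's inequalities give $\int\omega^{-2}|\hat f|^2\le\pi^{-2}\int f^2$ and $\int f^2\le(2\pi)^{-4}\int f''^2$. Jensen's inequality in the variable $\omega^{-2}$ and the min–max principle then give

$$m_2\le\frac z{(2\pi)^4(z+\pi^2)}\le\frac{m_1}2.$$

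By concavity in $z$, $M_{z(1+t)}\preceq M_z+t\dot M$, where $\dot M=z\,\partial_zM_z$ satisfies $0\preceq\dot M\preceq M_z$. In the perturbation expansion of the simple top eigenvalue of $M_z+t\dot M$, the coefficient of $t^2$ is at most $\|\dot M\|^2/(m_1-m_2)\le2m_1$. So, for some $b\in[0,1]$,

$$m_1\{z(1+t)\}\le m_1(z)\{1+bt+2t^2+o(t^2)\}.$$

Taking $t=2x+x^2$ gives

$$\Gamma\{k(1+x)\}/\Gamma(k)\le1+(4+2b)x+(14+9b)x^2+o(x^2).$$

Since $(4+2b)^2>14+9b$, we obtain $\Gamma(k)/\Gamma\{k(1+x)\}\ge1-(4+2b)x$ for small $|x|$. The continuous function $1/\Gamma$ thus has a local supporting line from below at every point, so it is convex. ∎

Split the support of a sequence at every run of two or more zeros, and call the resulting pieces of the sequence *clusters*. A cluster with $k$ non-zero entries spans fewer than $2k$ positions. Both the support size and the squared roughness add over clusters.

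**Lemma A.5:** *Let $\gamma(k)=\sup\{\|b\|_\Sigma^2/\|\Delta^2b\|^2:1\le\|b\|_0\le k\}$. Then $\gamma(k)\lesssim\Gamma(k)$. As $k\to\infty$, uniformly in $\ell$, we have $\gamma(k)\sim\Gamma(k)$, and this value is attained asymptotically by sequences supported on $k$ consecutive integers.*

**Proof:** The first bound follows from (A.5), applied to a long interval of $\mathbb Z$, and Lemma A.4(b). For the other claims, it suffices to consider sequences along which $k/\ell\to x\in[0,\infty]$.

First let $b$ be a single cluster in $\{1,\dots,2k\}$, scaled so that $\|\Delta^2b\|^2=k^{-3}$. Put $f_k(t)=\sum_jb_jB(kt-j)$, where $B$ is the centred quadratic B-spline. Then $\int f_k''^2=1$. Along a subsequence, $f_k$ converges uniformly and weakly in $H^2$ to a compactly supported $f$ with $\int f''^2\le1$.

The first differences of $b$ are $O(1/k)$, so the step functions $b_{\lceil kt\rceil}$ also converge uniformly to $f$. By Fatou's lemma, $\{f\ne0\}$ has measure at most one. The open set $\{(f,f')\ne(0,0)\}$ differs from it by countably many points. Its components therefore have lengths $l_i$ with $\sum l_i\le1$, and $f$ is clamped on each.

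For $x<\infty$, define $\|f\|_x^2=\iint e^{-2x|s-t|}f(s)f(t)\,ds\,dt$. For $x=\infty$, let $\|f\|_x$ be the $L^2$ norm. Let $G_x$ be the supremum of $\|f\|_x^2/\int f''^2$ over $H_0^2(0,1)$. By the scaling in Lemma A.4, the corresponding supremum on an interval of length $l\le1$ is at most $l^4G_x$. The triangle and Cauchy–Schwarz inequalities give $\|f\|_x^2\le G_x\sum l_i^4\le G_x$.

If $x<\infty$, then $k^{-2}\|b\|_\Sigma^2\to\|f\|_x^2$ and $\Gamma(k)\sim k^5G_x$. If $x=\infty$, then $\|b\|_\Sigma^2/(\ell k)\le\|b\|^2/k\to\|f\|_x^2$ and $\Gamma(k)\sim\ell k^4G_x$. The supremum $\gamma^\circ(k)$ over single clusters is thus at most $\{1+o(1)\}\Gamma(k)$, uniformly in $\ell$.

For a general $b$ with cluster sizes $k_i$, the same two inequalities and Lemma A.4(a) give

$$\frac{\|b\|_\Sigma^2}{\|\Delta^2b\|^2}\le\sum_i\gamma^\circ(k_i)\le\Gamma(k)\max_{j\le k}\Big(\frac jk\Big)^3\frac{\gamma^\circ(j)}{\Gamma(j)}\le\{1+o(1)\}\Gamma(k).$$

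Conversely, take $b_j=f(j/k)$, where $f\in C_c^\infty(0,1)$ nearly attains $G_x$. For $x<\infty$, Riemann sums give the matching lower bound. For $x=\infty$, use $\|b\|_\Sigma^2=\sum_d\rho^{|d|}\sum_jb_jb_{j+d}=\ell k\{\int f^2+O(\ell/k)\}$. ∎

**Lemma A.6:** *Suppose $h$, $K=q/h$ and $\Lambda=\Lambda(h)$ tend to infinity, and $L^2\Gamma(h)\sim K\tau^2$, where $\tau^2=2\sigma^2\Lambda$. Then $Q_\rho\le\{1+o(1)\}K\tau^2$.*

**Proof:** Fix a small $\delta>0$ and put $w_*=\max(h,\ell)$, so that $\Lambda=\log\{e+p/(Kw_*)\}$. The $O(\cdot)$ constants may depend on $\delta$ and $\varepsilon$. All bounds are uniform in $\beta$. If the support of $b'$ begins at least $d$ positions after that of $b$ ends, the Markov property gives

$$|b^\top\Sigma b'|\le e^{-2d/\ell}\|b\|_\Sigma\|b'\|_\Sigma. \tag{A.6}$$

*Removing scattered clusters.* At most two clusters of $\beta$ meet $\{1,2,p-1,p\}$; call them boundary clusters. For every other cluster, $\|Db\|=\|\Delta^2b\|$.

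Tile the index set with windows of length $\lceil w_*\rceil$. Let $b_W$ be the sum of the non-boundary clusters that begin in window $W$. Remove $b_W$ if $\|b_W\|_0\le\delta h$. Each removed $b_W$ lies in two adjacent windows. By (A.6) and Lemma A.5, the sum of the removed parts has squared $\Sigma$-norm

$$\lesssim\sum\|b_W\|_\Sigma^2\lesssim L^2\Gamma(\delta h)\lesssim\delta^4K\tau^2.$$

At most $K/\delta$ of the $b_W$ remain. The remaining support is therefore covered by $O(K)$ intervals of total length $O(Kw_*)$.

*Selecting groups.* Split the remainder at gaps longer than $w_*/\delta$, obtaining groups $\beta_g$. Their convex hulls have total length $O(Kw_*)$. Each remaining $b_W$ lies in a single group. So a group without a boundary cluster has $k_g=\|\beta_g\|_0>\delta h$. For such a group, Lemma A.5 gives $\|\beta_g\|_\Sigma^2\le\{1+o(1)\}r_g\Gamma(k_g)$, where $r_g=\|D\beta_g\|^2$.

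By Lemma A.4(c), there is $c>0$ with $ck/h+\Gamma(h)/\Gamma(k)\ge c+1$ for all $k>0$. Multiplying this by $\min\{\tau^2,r\Gamma(k)\}$ shows that

$$\min\{\tau^2,r\Gamma(k)\}\le\frac{c\tau^2k/h+r\Gamma(h)}{c+1}\qquad(r\ge0).$$

Keep a group if it contains a boundary cluster or if $\|\beta_g\|_\Sigma^2>\tau^2$, and discard the others. Let $K'$ be the number kept and $\beta'$ their sum. Summing the last display over groups gives

$$K'\tau^2+\sum_{\text{discarded}}\|\beta_g\|_\Sigma^2\le\{1+o(1)\}K\tau^2. \tag{A.7}$$

By (A.6), the sum of the discarded groups has squared $\Sigma$-norm at most $(1+c_0\delta)\sum_{\text{discarded}}\|\beta_g\|_\Sigma^2$.

*Choosing knots.* Since $\beta'$ is a sum of whole clusters, $\|\beta'\|_0\le q$ and $\|D\beta'\|\le L$. Apply Lemma A.3 to it with $\lambda=\delta\tau^2$. If $h\ge\ell$, then $K_2\asymp\delta^{-1/5}K$. If $h<\ell$, then $K_3\asymp\delta^{-1/6}K$. In either case,

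$$\sum_{\text{leaves}}e(I)\lesssim\delta^{4/5}K\tau^2,\qquad \sum_{w\le w_*}N_w=O(K).$$

Let $T$ consist of the endpoints in $\{2,\dots,p-1\}$ of the leaves that meet the support of $\beta'$. All other segments have zero error, so $\operatorname{dist}^2(A_\rho\beta',S_T)\lesssim\delta^{4/5}K\tau^2$. There are $O(K)$ leaves shorter than $w_*/2$, and the kept hulls meet $O(K)$ longer ones. Hence $|T|=O(K)$.

A halved interval must meet a kept hull. On average over $U$, a hull of length $H$ meets at most $1+H/w$ dyadic intervals of length $w$. Summing over dyadic $w>w_*$,

$$\mathbb E_UN(T)\le\sum_{w>w_*}\min(4p/w,K')+O(K)\le K'\Lambda/\log2+O(K).$$

The last step uses $K'=O(K)$ and $K'\log(K/K')\le K$. Thus $\sigma^2\mathbb E_U\operatorname{pen}(T)\le K'\tau^2+o(K\tau^2)$.

Combine the three approximation errors by the triangle inequality and apply (A.7). This gives $Q_\rho\le\{1+c_0\delta^{2/5}+o(1)\}K\tau^2$. Finally let $\delta\to0$. ∎

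**Lemma A.7:** *Assume Condition A.1. Let $b_0$ and $b_{ij}$, $i\le K$, $j\le M$, be orthonormal for the inner product defined by $\Sigma$. Suppose $\mathcal B$ contains every vector*

$$(1-Ka^2)^{1/2}b_0+a\sum_{i=1}^Ks_ib_{i,j_i},\qquad s_i=\pm1,\quad j_i\le M.$$

*(a) There is $c=c(F)>0$ such that $Ka^2\le c$ and $na^2\le c\log(2M)$ imply $\mathcal R\ge\kappa Ka^2/20$.*

*(b) If $Ka^2\to0$, $M\to\infty$ and $\limsup nJa^2/(2\log M)<1$, then $\mathcal R\ge\{1-o(1)\}\kappa Ka^2$.*

**Proof:** Work with $\theta=A_\rho\beta$, and put $t=\theta^\top\xi$ and $G=2F-1$.

*From classifiers to estimators.* Associate with a classifier $f$ its normalized Chow vector $\theta_f=\mathbb E\{f(\mathbf x)\xi\}/\{2\phi(0)\}$. The Bayes classifier has Chow vector $\theta$. For a unit vector $v$ and $\lambda>0$,

$$2\phi(0)\lambda v^\top(\theta_f-\theta)-\mathcal E(f)=\mathbb E\big[\{-2\lambda\operatorname{sgn}(t)v^\top\xi-|G(t)|\}1\{f\ne\operatorname{sgn}t\}\big].$$

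Decompose $v$ along $\theta$ and its orthogonal complement. By convexity, the right side is at most

$$H(\lambda)=\mathbb E\{2\lambda(Z+|t|)-|G(t)|\}_+,$$

where $Z$ is standard normal and independent of $t$. The function $|G(t)|$ is bounded below by a positive multiple of $\min(|t|,1)$. So the region $|t|>1$ contributes $o(\lambda^2)$ as $\lambda\to0$. On $|t|\le1$, substitute $t=\lambda x$ and use dominated convergence:

$$H(\lambda)/\lambda^2\to\phi(0)\int\mathbb E\{2Z-2F'(0)|x|\}_+dx=\phi(0)/F'(0).$$

Given $\delta>0$, take $v$ in the direction of $\theta_f-\theta$ and $\lambda=F'(0)\min(\|\theta_f-\theta\|,d_\delta)$, with $d_\delta>0$ small enough. This gives

$$\mathcal E(f)\ge(1-\delta)\kappa\min(\|\theta_f-\theta\|^2,d_\delta^2).$$

The convex hull of our parameter set has squared diameter at most $4Ka^2$. If $4Ka^2\le d_\delta^2$, the projection $\tilde\theta$ of $\theta_f$ onto this hull satisfies

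$$\mathcal E(f)\ge(1-\delta)\kappa\|\tilde\theta-\theta\|^2. \tag{A.8}$$

*The Bayes risk.* Draw the pairs $(s_i,j_i)$ independently and uniformly. Fix $i$ and reveal all other pairs. The posterior variance of the $i$th term is at least $a^2$ times one minus the largest posterior probability. Hence $\mathbb E\|\tilde\theta-\theta\|^2\ge Ka^2(1-P_*)$, where $P_*$ is the best probability of identifying $(s_i,j_i)$.

Let $\mathcal L$ be the log likelihood ratio of the true parameter against that parameter with its $i$th term deleted. A change of measure gives, for every $x$,

$$P_*\le\Pr(\mathcal L>x)+e^x/(2M).$$

Each observation contributes $\log F(yt)-\log F(yt-ayZ')$ to $\mathcal L$, where $Z'$ is a standard normal projection of $\xi$ having correlation $a$ with $t$. The first-order Taylor term has conditional mean zero given $\xi$. Also $(\log F)''$ is bounded and continuous, with $-\mathbb E(\log F)''(yt)=J$. It follows that $\mathbb E\mathcal L$ and $\operatorname{Var}\mathcal L$ are $O(na^2)$, and that $\mathbb E\mathcal L\sim nJa^2/2$ as $a\to0$.

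For (a), take $x=\frac12\log(2M)$. If $c$ is small, Chebyshev's inequality gives $P_*\le0.1+2^{-1/2}<0.9$. Apply (A.8) with $\delta=1/2$.

For (b), take $x=(1-\delta')\log M$ with $\delta'>0$ small. Then $P_*\to0$, and $\delta$ in (A.8) is arbitrary. ∎

Call a sequence $b$ *balanced* if $\rho=0$ or $\sum_j\rho^jb_j=0$. A balanced sequence is $\Sigma$-orthogonal to every sequence supported entirely to its left. Let $B_k(j)=j^2(k+1-j)^2$ for $1\le j\le k$, and zero otherwise. Then $\|B_k\|_1\asymp k^5$ and $\|\Delta^2B_k\|^2\lesssim k^5$. Put

$$g(k,d)=k^5\min(\ell/k,\ 1,\ d/\ell).$$

**Lemma A.8:** *For integers $1\le k\le d$, the sequence $b=B_k-\rho^dB_k(\cdot+d)$ is balanced and satisfies $\|b\|_\Sigma^2\gtrsim g(k,d)\|\Delta^2b\|^2$. Also $\|B_k\|_\Sigma^2\gtrsim k^4\min(k,\ell)\|\Delta^2B_k\|^2$.*

**Proof:** Balance is immediate, and $\|\Delta^2b\|^2\lesssim k^5$. We have $\|b\|_\Sigma^2=c_\rho^2\sum_{j\in\mathbb Z}u_j^2$, where $u_j=\sum_{i\ge j}\rho^{i-j}b_i$. For $j>k-d$, only $B_k$ contributes to $u_j$.

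If $k\ge\ell/2$, then $u_j\gtrsim\ell k^4$ for $k/4\le j\le(k+1)/2$. Thus $\|b\|_\Sigma^2\gtrsim\ell k^9$.

If $k<\ell/2$, then $\rho^\ell\ge1/9$. Put $d'=\min(d,\lfloor\ell\rfloor)$. We have $u_j\gtrsim k^5$ for $k-d'<j\le(k+1)/2$, and there are at least $d'/2$ such indices. Thus $\|b\|_\Sigma^2\gtrsim k^{10}d'/\ell$.

The claim for $B_k$ follows by letting $d\to\infty$. ∎

### Appendix 3. Proof of Theorem 2.1

**Proof:** *Upper bound.* Here constants may depend on $F,\psi,\varepsilon$. Let $T$ consist of all leaf endpoints in $\{2,\dots,p-1\}$. Then

$$\operatorname{dist}^2(A_\rho\beta,S_T)+\sigma^2\operatorname{pen}(T)\lesssim\sum_{\text{leaves}}e(I)+\frac1n\Big(1+\sum_wN_w\Big).$$

For any $K,w_0>0$, summation over dyadic $w$ gives

$$\sum_w\min\{p/w,\ K,\ K(w/w_0)^{1/6}\}\lesssim K\log\{e+p/(Kw_0)\}. \tag{A.9}$$

Condition A.3 implies that each $R_i\ge1/n$. We apply Lemma A.3 in four ways.

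1. Take $\lambda=1/n$, so $K_3=K_0$. Using (A.9) with $K=q$ and $w_0=\max\{1,q\ell/(nL^2)\}$ gives $\sum N_w\lesssim nR_1$.
2. Take $\lambda=\log(ep/q)/n$, so $\lambda K_2=R_2$. Using (A.9) with $K=K_2$ and $w_0=q/K_2$ gives $\sum N_w\lesssim nR_2$.
3. Take $\lambda=\Lambda_0/n$, so $K_3=K_0\Lambda_0^{-1/6}$ and $\lambda K_3=R_3$. Using (A.9) with $K=K_3$ and $w_0=\ell$ gives $\sum N_w\lesssim K_3\Lambda_0=nR_3$.
4. Take $\lambda=1/n$. Then $\sum N_w\lesssim\sum_w\min\{p/w,K_0(w/\ell)^{1/6}\}\lesssim(K_0^6p/\ell)^{1/7}=nR_4$.

In case $i$, Lemma A.3 also bounds the total leaf error by a constant times $R_i$. Hence $Q_\rho\lesssim\min_iR_i$. Changing $\ell$ by a bounded factor changes each $R_i$ by a bounded factor, so $\bar Q\lesssim\min_iR_i$ for $n\ge16$. Lemma A.2 and the bound $\mathcal E\le1$ finish this part.

*Lower bound.* Here constants may depend on $F$. We claim that for real $h\in[1,q]$, $K=q/h$ and $w\in[h,p/K]$,

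$$\mathcal R\gtrsim\min\Big\{1,\ \frac Kn\log\frac{ep}{Kw},\ L^2g(h,w)\Big\}. \tag{A.10}$$

Put $K'=\lceil K/100\rceil$, $k=\lceil h/100\rceil$ and $d=\lceil w/100\rceil$. Since $q\ge100$, we have $K'k\le q/25$ and $K'd\le Kw/25$.

Let $b_0$ be $B_{\lfloor q/4\rfloor}$ normalized in the $\Sigma$-norm. By Lemma A.8 and Condition A.3, $\|Db_0\|^2\le L^2/2$. In $(p/3,p]$, place $K'M$ disjoint windows of length $4d$, where $M=\lfloor p/(8K'd)\rfloor\ge p/(Kw)$. In each window, put a normalized translate of the balanced sequence of Lemma A.8, followed by at least two zeros. These vectors and $b_0$ are $\Sigma$-orthonormal.

Choose $a$ so that $K'a^2$ is a small constant times the right side of (A.10). The vectors in Lemma A.7 have at most $q/4+2K'k\le q$ non-zero entries. Their squared roughness is at most $L^2/2+c_0K'a^2/g(h,w)\le L^2$. Lemma A.7(a) proves (A.10).

Now take $w(h)=\min\{p/K,\max(h,\ell)\}$. Denote the second and third terms in (A.10) by $V(h)$ and $E(h)$. Both are continuous, and $E(q)\ge1$ by Condition A.3. If $V(q)\ge E(q)$, then $\mathcal R\gtrsim1$ and we are done. Otherwise, either $V(h)=E(h)$ for some $h$, or $V(1)<E(1)$.

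Suppose first that $V(h)=E(h)$. There are three cases.

- If $h\ge\ell$, then $E=L^2\ell h^4$ and $V=(K/n)\log(ep/q)$. So $E=E^{1/5}V^{4/5}=R_2$.
- If $h<\ell\le p/K$, then $E=L^2h^5$ and $V=(K/n)\log\{ep/(K\ell)\}$. Equality forces $K\le K_0$, so the logarithm is $\gtrsim\Lambda_0$. Thus $E=E^{1/6}V^{5/6}\gtrsim R_3$.
- If $\ell>p/K$, then $E=L^2h^5p/(K\ell)$ and $V=K/n$. So $E=E^{1/7}V^{6/7}=R_4$.

Suppose instead that $V(1)<E(1)$. Use (A.10) with $h=1$ and $1\le w\le w(1)$. Its last two terms are $(q/n)\log\{ep/(qw)\}$ and $L^2w/\ell$, and the first is smaller at $w=w(1)$. If it is also smaller at $w=1$, then $\mathcal R\gtrsim\min\{1,(q/n)\log(ep/q)\}\gtrsim\min(1,R_1)$.

If not, the two terms agree at some $w$. With $x=\log\{ep/(qw)\}\ge1$, this means $pnL^2/(q^2\ell)=xe^{x-1}$. Hence $R_1\lesssim qx/n$, and again $\mathcal R\gtrsim\min(1,R_1)$. ∎

### Appendix 4. Proof of Theorem 2.2

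**Proof:** By Condition A.4, $\Gamma(q)/\Gamma(h)\to\infty$. Lemma A.4(a) then gives $K=q/h\to\infty$.

*Upper bound.* Both $\Gamma(h)/h^4$ and $h/\Lambda(h)$ are non-decreasing. So (4) gives

$$1\le h(J_\psi)/h(J)\le(J/J_\psi)^{1/4},\qquad \mathcal R_0(J_\psi)\le(J/J_\psi)\mathcal R_0(J).$$

The hypotheses of Lemma A.6 therefore hold at $h(J_\psi)$. By Lemma A.4(a), they still hold when $\ell$ is replaced by any $\ell'\sim\ell$. Hence $\kappa\bar Q\le\{1+o(1)\}\mathcal R_0(J_\psi)$. Since $\mathcal R_0(J_\psi)\to0$ and $n\mathcal R_0(J_\psi)\to\infty$, Lemma A.2 gives the stated bound for $\hat f$. Taking $\psi=F'/F$ and then $\varepsilon\to0$ shows that $\limsup\mathcal R/\mathcal R_0(J)\le1$.

*Lower bound.* Put $\tau^2=2\Lambda(h)/(nJ)$ and $w_*=\max(h,\ell)$, and fix a small $\delta>0$. Lemma A.5 gives a sequence $b$ on $\lfloor h\rfloor$ consecutive integers with $\|\Delta^2b\|=1$ and $\|b\|_\Sigma^2\sim\Gamma(h)$. By (A.5), $\|b\|_1\lesssim h^{5/2}$.

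We make $b$ balanced at negligible cost. If $\rho=0$, put $b'=0$. Otherwise, place a translate of $B_{\lceil\delta h\rceil}$ so that it ends $\lceil Hw_*\rceil$ positions before $b$ begins. Let $b'$ be the multiple of this translate for which $b-b'$ is balanced. Since $b'$ has constant sign, $\|b'\|_1\le e^{-2H}\|b\|_1$. Consequently

$$\|\Delta^2b'\|\lesssim\delta^{-5/2}e^{-2H},\qquad \|b'\|_\Sigma^2\lesssim\Gamma(h)\|\Delta^2b'\|^2.$$

Fix $H=H(\delta)$ large. For large $n$, the normalized sequence $b^*=(b-b')/\|b-b'\|_\Sigma$ then satisfies

$$\|\Delta^2b^*\|^2\le\frac1{(1-\delta)\Gamma(h)},\qquad \|b^*\|_0\le(1+\delta)h+1.$$

It lies in an interval of length $O(w_*)$.

Let $b_0$ be the normalized $B_{\lfloor\delta q\rfloor}$. Its squared roughness is $o(L^2)$, by Lemma A.8 and the assumption $L^2\Gamma(q)\to\infty$. Set $K'=\lfloor(1-3\delta)K\rfloor$ and $a^2=(1-\delta)\tau^2$.

To the right of $b_0$, place $K'M$ translates of $b^*$ in disjoint intervals, with all pieces separated by at least two zeros. We can take $M$ of order $p/(Kw_*)$, so $\log M\sim\Lambda(h)$. These vectors and $b_0$ are $\Sigma$-orthonormal.

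For large $n$, the vectors in Lemma A.7 have support size at most $\delta q+K'\{(1+\delta)h+1\}\le q$. By (4), their squared roughness is at most

$$o(L^2)+\frac{K'a^2}{(1-\delta)\Gamma(h)}\le\{1-3\delta+o(1)\}L^2.$$

They therefore belong to $\mathcal B$. Lemma A.7(b) gives $\liminf\mathcal R/\mathcal R_0(J)\ge(1-3\delta)(1-\delta)$. Letting $\delta\to0$ proves $\mathcal R\sim\mathcal R_0(J)$.

*Closed forms.* By (4), $\mathcal R_0(J)/\kappa=L^2\Gamma(h)=q\tau^2/h$. If $h/\ell\to\infty$, Lemma A.4(b) gives $\{\mathcal R_0(J)/\kappa\}^5\sim\ell L^2(q\tau^2)^4/\omega_0^4$. Since $\Lambda(h)\sim\log(p/q)$, this is (5).

If $h/\ell\to0$, the same lemma gives $\{\mathcal R_0(J)/\kappa\}^6\sim L^2(q\tau^2)^5/720$. In this case $K$ is of order $K_0\Lambda(h)^{-1/6}$. Therefore $\Lambda(h)=\log\{e+p/(K\ell)\}\sim\Lambda_0$, which gives (6). ∎
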